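\documentclass{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\proj}[1]{|#1\rangle\langle #1|}
\newcommand{\mc}{\mathcal}
\newcommand{\ox}{\otimes}
\newcommand{\id}{\mathbb{I}}
\DeclareMathOperator{\tr}{Tr}
\def\A{\mathsf{A}}
\def\B{\mathsf{B}}
\def\R{\mathsf{R}}
\def\W{\mathsf{W}}
\def\X{\mathsf{X}}
\def\Y{\mathsf{Y}}
\def\Z{\mathsf{Z}}

\title{Randomness distribution by greedy binning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Garc\'ia-Patr\'on, Matthews and Winter showed that the net rate at which a finite-dimensional quantum-classical channel can distribute shared randomness, with back or two-way classical assistance, is the mutual information of the channel. Their protocol rests on the classical-quantum Slepian-Wolf theorem. In this article we give a short proof that assumes no coding theorem. We sort the channel outputs into bins by a deterministic greedy rule, and decode each bin by Gram-Schmidt orthogonalisation. The error analysis uses only that a minimum is at most an average, that a larger subspace has a larger projector, and the weak law of large numbers. We also shorten the converse, and recover the separation between randomness distribution and communication.
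\end{abstract}

\section{Summary}

Suppose that Alice keeps half of an entangled state and feeds the other half to a channel which measures it and reports the outcome to Bob. Her half is correlated with the outcome, so a hint from Bob may be enough for her to learn it. If the hint is shorter than the entropy of the outcome, they make a profit in shared randomness. How large can the profit be?

Garc\'ia-Patr\'on, Matthews and Winter \cite{GMW} answered this in terms of the randomness distribution capacities $R_{\leftarrow}$ and $R_{\leftrightarrow}$. These allow back and two-way classical communication, respectively, and deduct its length from the yield. We recall the definitions in Section~\ref{sec:def}. Throughout, systems are finite dimensional and alphabets are finite. The mutual information $I(\mc{E})$ is a general upper bound:

\begin{theorem}[{\cite[Thm.~3]{GMW}}]\label{thm:ub}
Every operation $\mc{E}$ satisfies $R_{\leftrightarrow}(\mc{E}) \leq I(\mc{E})$.
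\end{theorem}

The main theorem of \cite{GMW} is that measurements attain it:

\begin{theorem}[{\cite[Thm.~5]{GMW}}]\label{thm:main}
If $\mc{E}$ is quantum-classical, then
\[
R_{\leftarrow}(\mc{E}) = R_{\leftrightarrow}(\mc{E}) = I(\mc{E}).
\]
\end{theorem}

Our purpose is to give a simpler proof of Theorem~\ref{thm:main}. The difficulty lies in finding Bob's hint and Alice's measurement, which \cite{GMW} obtains by citing a coding theorem. In Section~\ref{sec:bins} we construct both directly. Each bin carries a subspace, and each possible outcome in turn joins the bin whose subspace it overlaps least. The hint is the label of the bin. Alice recognises an outcome by the dimensions which it added to that bin. The error estimate is the three-step inequality (\ref{eq:key}).

Section~\ref{sec:ub} proves Theorem~\ref{thm:ub}, and Subsection~\ref{ssec:qc} completes the proof of Theorem~\ref{thm:main}. These parts use nothing from outside except the weak law of large numbers and the textbook entropy inequalities listed in Section~\ref{sec:def}.

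The remainder of the article, which is not needed for Theorem~\ref{thm:main}, makes the comparison with the communication capacities $C_{\leftarrow}$ and $C_{\leftrightarrow}$. In Subsections~\ref{ssec:comm} and \ref{ssec:eg} we recover the quantum enhancement found in \cite{GMW}:

\begin{proposition}\label{prop:sep}
If $\mc{E}$ is quantum-classical, then $C_{\leftrightarrow}(\mc{E})$ is at most the Holevo information $\chi(\mc{E})$. For each $d \geq 2$ there is a quantum-classical $\mc{F}$ with $R_{\leftarrow}(\mc{F}) = \log d$ and $C_{\leftarrow}(\mc{F}) = \frac{1}{2}\log d$.
\end{proposition}

In Section~\ref{sec:RfromC} we use the same bins to condense the proof of the nontrivial part of \cite[Thm.~1]{GMW}:

\begin{theorem}\label{thm:RfromC}
Every operation $\mc{E}$ satisfies $C_{\leftarrow}(\mc{E}) \leq R_{\leftarrow}(\mc{E})$ and $C_{\leftrightarrow}(\mc{E}) \leq R_{\leftrightarrow}(\mc{E})$. Here, as in the proof in \cite{GMW}, the constant $c$ in the alphabet bound $|\mc{A}_K| \leq 2^{cn}$ may depend on the rate to be achieved.
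\end{theorem}

\subsection{Previous work}

The coding theorem cited in \cite{GMW} is due to Devetak and Winter \cite{DW}. They cover the typical sequences by disjoint channel codes, each supplied by Winter's maximal code theorem \cite{Winter}. That theorem in turn uses conditionally typical projectors and the gentle measurement lemma.

Later proofs hash at random. Renes and Renner \cite{RR} analyse a pretty good measurement using smooth entropies. Beigi and Gohari \cite{BG} use convexity of the exponentiated collision relative entropy, and the asymptotics of the information spectrum. The simplest proof known to us is Cheng's \cite[Sec.~4.3]{Cheng}. It needs a trace inequality for the pretty good measurement (see \cite{Wilde26} for a recent derivation) and a concavity argument. It then needs an achievability result for quantum hypothesis testing to reach the conditional entropy. Our argument has no random code, no operator square roots and no hypothesis testing theorem. It is aimed only at the optimal rate, and we do not claim the finite-length sharpness of \cite{Cheng}.

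The closest ideas are those of Winter and Farkas, both for channel coding. Winter \cite{Winter} extends a code greedily, counts dimensions, and remarks that his decoder can be made projective. Farkas \cite{Farkas} decodes a random code by Gram-Schmidt orthogonalisation and bounds the interference by the dimension of the earlier subspaces. He first projects into the typical subspace of the average state, and then makes a quadratic estimate, eigenvector by eigenvector. Gram-Schmidt measurements also appear in hypothesis testing \cite{NS,Li}, and choosing the bin of least conflict is the classical greedy rule for graph partitioning \cite{SG}. What we add is the use of this rule on subspaces, together with the linear estimate (\ref{eq:key}). In combination they make the random code, the covering by codes and the preliminary projection unnecessary.

Our converse is that of \cite{GMW}, shortened by conditioning on the transcript, as is customary in secret key agreement \cite{Maurer}. The bound in Proposition~\ref{prop:sep} adapts the feedback converse of Bowen and Nagarajan \cite{BN} to classical outputs. The example, and the plan of Section~\ref{sec:RfromC}, are from \cite{GMW}.

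\section{Definitions}\label{sec:def}

We follow \cite{GMW}. Logarithms are binary, and a classical register holding a random variable $Y$ with alphabet $\mc{A}_Y$ is written $\Y$. An operation $\mc{E}$ from $\X$ to $\Y$ is {\bf quantum-classical (qc)} if its output is always diagonal in the computational basis. Its {\bf mutual information} $I(\mc{E})$ is the supremum of $I(\R:\Y)$ over the states obtained by applying $\mc{E}$ to the $\X$ part of a state $\psi_{\R\X}$, with $\R$ arbitrary. Restricting to classical $\R$ gives the {\bf Holevo information} $\chi(\mc{E})$.

We use the following standard facts \cite{WildeBook}. Mutual information, conditional or not, obeys the chain rule, is non-negative, and does not increase under local operations. If $\Y$ is classical, then $H(\Y|\R) \geq 0$. Fano's inequality gives $H(K|J) \leq \Pr(J \neq K)\log|\mc{A}_K| + 1$.

\subsection{Randomness distribution protocols}

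In a {\bf randomness distribution protocol (RDP)}, Alice and Bob start uncorrelated and carry out a finite sequence of steps, with arbitrary local processing in between. Of these steps, $n$ are uses of $\mc{E}$ from Alice to Bob, and the rest are noiseless classical messages. The transcript $Z$ of these messages has $|\mc{A}_Z|$ possible values. At the end Alice outputs $J$ and Bob outputs $K$, both in an alphabet $\mc{A}_K$. The protocol is {\bf $\epsilon$-good} if $\Pr(J \neq K) \leq \epsilon$, and its {\bf net rate} is
\[
\frac{1}{n}\big(H(K) - \log|\mc{A}_Z|\big).
\]
A rate $r$ is achieved if there is a constant $c$ such that, for every $\epsilon > 0$ and all large $n$, some $\epsilon$-good protocol has net rate at least $r$ and $|\mc{A}_K| \leq 2^{cn}$. The supremum of achieved rates is $R_{\leftrightarrow}(\mc{E})$. If all messages must go from Bob to Alice, it is $R_{\leftarrow}(\mc{E})$. Our proofs of Theorems~\ref{thm:ub} and \ref{thm:main} are unchanged if $c$ may depend only on $\mc{E}$.

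\subsection{Communication protocols}

A communication protocol has the same kinds of steps. Alice is given a message $M$, with $|\mc{A}_M| \leq 2^{cn}$, and Bob outputs an estimate $\hat{M}$. The protocol is $\epsilon$-good if every message is decoded wrongly with probability at most $\epsilon$. Only the transcript $F$ of the forward classical messages is charged, so the net rate is $\frac{1}{n}(\log|\mc{A}_M| - \log|\mc{A}_F|)$. The capacities $C_{\leftrightarrow}(\mc{E})$ and $C_{\leftarrow}(\mc{E})$ are defined from these rates as above.

\section{Sorting outcomes into bins}\label{sec:bins}

In this section we construct Bob's hint and Alice's measurement. Let Bob hold a random variable $Y$ and Alice a quantum system $\R$, in the joint state
\begin{equation}\label{eq:cq}
\rho_{\R\Y} = \sum_y \omega_y \ox \proj{y}, \qquad \rho_{\R} = \sum_y \omega_y ,
\end{equation}
where $\omega_y \geq 0$ and $\tr\omega_y = \Pr(Y = y)$. For a state $\sigma$, let $w(\sigma,t)$ be the sum, with multiplicity, of its eigenvalues which are at least $t$.

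\begin{lemma}\label{lem:bins}
For any $s,t > 0$ and any integer $L \geq 1$ there is a map $f:\mc{A}_Y \to \{1,\ldots,L\}$ such that Alice, told $f(Y)$, can guess $Y$ by a projective measurement on $\R$ with success probability at least
\[
w(\rho_{\R\Y},s) - w(\rho_{\R},t) - \frac{t}{sL}.
\]
\end{lemma}

\begin{proof}
Let $P_y$ project onto the eigenvectors of $\omega_y$ with eigenvalue at least $s$. The eigenvalues of all the $\omega_y$ together are those of $\rho_{\R\Y}$, so
\begin{equation}\label{eq:P}
\sum_y \tr\omega_y P_y = w(\rho_{\R\Y},s), \qquad \sum_y \tr P_y \leq \frac{1}{s}.
\end{equation}

Give each bin $z \in \{1,\ldots,L\}$ a subspace of $\R$, initially zero, and take the values $y$ in any order. Let $S_{z,y}$ be the projector onto the subspace of bin $z$ just before the turn of $y$. Choose $f(y)$ to be a bin $z$ which minimises $\tr\omega_y S_{z,y}$, and replace the subspace of that bin by its sum with the range of $P_y$. Write the new projector as $S_{f(y),y} + D_y$. Then $D_y$ is a projector, and
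\begin{equation}\label{eq:D}
P_y \leq S_{f(y),y} + D_y, \qquad \tr D_y \leq \tr P_y .
\end{equation}

The successive subspaces of a bin $z$ are nested. Hence the $D_y$ with $f(y) = z$ are mutually orthogonal, and they sum to the final projector $S_z$ of that bin. Told $z$, Alice measures these projectors, and guesses arbitrarily on the remaining outcome $\id - S_z$. She succeeds with probability at least $\sum_y \tr\omega_y D_y$.

Put $T := \frac{1}{L}\sum_z S_z = \frac{1}{L}\sum_y D_y$. Then $0 \leq T \leq \id$, and $\tr T \leq 1/(sL)$ by (\ref{eq:P}) and (\ref{eq:D}). For every $y$,
\begin{equation}\label{eq:key}
\begin{split}
\tr\omega_y (P_y - D_y) &\stackrel{(a)}{\leq} \tr\omega_y S_{f(y),y}\\
&\stackrel{(b)}{\leq} \frac{1}{L}\sum_z \tr\omega_y S_{z,y}
\stackrel{(c)}{\leq} \tr\omega_y T,
\end{split}
\end{equation}
where (a) is (\ref{eq:D}), (b) holds because a minimum is at most an average, and (c) holds because $S_{z,y} \leq S_z$. Since $T$ does not depend on $y$, summing over $y$ gives
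\[
\sum_y \tr\omega_y D_y \geq w(\rho_{\R\Y},s) - \tr\rho_{\R} T .
\]
Finally, evaluate $\tr\rho_{\R}T$ in an eigenbasis of $\rho_{\R}$, where the diagonal entries of $T$ lie in $[0,1]$. The eigenvalues which are at least $t$ contribute at most $w(\rho_{\R},t)$. The others contribute at most $t\tr T \leq t/(sL)$.
\end{proof}

For many copies, the lemma gives the rate found in \cite{DW}.

\begin{proposition}\label{prop:sw}
Fix $\delta > 0$ and a state (\ref{eq:cq}), and let Alice and Bob share $n$ copies of it. There is a function of $Y^n$ with at most $L$ values, where
\[
\log L \leq n\big(H(\Y|\R) + 3\delta\big) + 1,
\]
from which Alice can guess $Y^n$ with error probability tending to zero as $n \to \infty$.
\end{proposition}

\begin{proof}
Let $\sigma$ have eigenvalues $\lambda_k$, and let $\Lambda_1,\ldots,\Lambda_n$ be i.i.d., each obtained by choosing $k$ with probability $\lambda_k$ and returning $\lambda_k$. The eigenvalues of $\sigma^{\ox n}$ are products, so
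\[
w(\sigma^{\ox n},2^{-nh}) = \Pr\Big(-\frac{1}{n}\sum_{i=1}^n \log\Lambda_i \leq h\Big).
\]
By the weak law of large numbers this tends to $1$ if $h > H(\sigma)$, and to $0$ if $h < H(\sigma)$. Apply Lemma~\ref{lem:bins} to $\rho_{\R\Y}^{\ox n}$ with
\[
s = 2^{-n(H(\R\Y)+\delta)}, \qquad t = 2^{-n(H(\R)-\delta)},
\]
and $L = \lceil 2^{n(H(\Y|\R)+3\delta)}\rceil$. The first term of the bound tends to $1$, the second tends to $0$, and $t/(sL) \leq 2^{-n\delta}$. The bound on $\log L$ holds because $H(\Y|\R) \geq 0$.
\end{proof}

\section{Upper bound for two-way protocols}\label{sec:ub}

In this section we prove Theorem~\ref{thm:ub}. At any moment of an RDP, let $\Z$ hold the transcript so far, which both parties can read. We follow the mutual information between Alice's and Bob's systems conditional on $\Z$. It starts at zero, and local processing does not increase it.

Nor does a classical message. If Alice holds $\A$, and Bob holds $\B\W$ and announces $W$, then the chain rule gives
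\[
I(\A:\B|\Z\W) \leq I(\A:\B\W|\Z).
\]
A message from Alice is symmetric.

If Alice holds $\A\X$ and sends $\X$ through the channel, then
\begin{align*}
I(\A:\B\Y|\Z) &= I(\A:\B|\Z) + I(\A:\Y|\B\Z)\\
&\leq I(\A\X:\B|\Z) + I(\A\B\Z:\Y).
\end{align*}
The first term of the last line is the value before the channel use. The second is at most $I(\mc{E})$, by the definition with $\R = \A\B\Z$.

It follows that $I(J:K|Z) \leq nI(\mc{E})$ at the end. For an $\epsilon$-good protocol, Fano's inequality now gives
\begin{align*}
H(K) &\leq H(Z) + I(J:K|Z) + H(K|JZ)\\
&\leq \log|\mc{A}_Z| + nI(\mc{E}) + \epsilon cn + 1 .
\end{align*}
The net rate is thus at most $I(\mc{E}) + \epsilon c + 1/n$. Letting $n \to \infty$ and $\epsilon \to 0$ proves the theorem.

\section{Quantum-classical channels}

In this section we finish the proof of Theorem~\ref{thm:main}, and then prove Proposition~\ref{prop:sep}.

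\subsection{Attaining the mutual information}\label{ssec:qc}

Let $\mc{E}$ be qc. Alice prepares $n$ copies of any state $\psi_{\R\X}$ and sends the $\X$ systems through the channel. This leaves $n$ copies of a state of the form (\ref{eq:cq}). Bob sets $K = Y^n$, so we may take $c = \log|\mc{A}_Y|$. He sends back the label given by Proposition~\ref{prop:sw}, and Alice takes her guess as $J$. Then $\Pr(J \neq K) \to 0$, and the net rate is at least
\[
H(\Y) - H(\Y|\R) - 3\delta - \frac{1}{n} = I(\R:\Y) - 3\delta - \frac{1}{n}.
\]
Since $\psi_{\R\X}$ and $\delta$ are arbitrary, $R_{\leftarrow}(\mc{E}) \geq I(\mc{E})$. On the other hand, $R_{\leftarrow}(\mc{E}) \leq R_{\leftrightarrow}(\mc{E}) \leq I(\mc{E})$ by Theorem~\ref{thm:ub}. This proves Theorem~\ref{thm:main}.

\subsection{Communication capacities}\label{ssec:comm}

Here we show that $C_{\leftrightarrow}(\mc{E}) \leq \chi(\mc{E})$ for qc $\mc{E}$. Run an $\epsilon$-good communication protocol with $M$ uniform. List the channel outputs and classical messages in temporal order as $V = (V_1, V_2, \ldots)$. Everything that passes between the parties is classical and is on this list. By induction, given $M$ and the list so far, their joint state is a product in which Bob's factor depends only on the list. Hence
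\[
I(M:\hat{M}) \leq I(M:V) = \sum_i I(M:V_i|V_{<i}),
\]
and the terms in which $V_i$ is a message from Bob vanish. A forward message $F_k$ contributes at most $H(F_k|F_{<k})$, and these bounds sum to $H(F)$. A channel output contributes at most $I(MV_{<i}:V_i) \leq \chi(\mc{E})$. By Fano's inequality,
\[
\log|\mc{A}_M| \leq n\chi(\mc{E}) + \log|\mc{A}_F| + \epsilon cn + 1,
\]
which gives the claim.

\subsection{An example}\label{ssec:eg}

Take two orthonormal bases of $\mathbb{C}^d$, labelled $g = 0,1$, such that any vector of one has squared overlap $1/d$ with any vector of the other. As in \cite{GMW}, let $\mc{F}$ measure in a uniformly random one of them, and output both $g$ and the result.

For a maximally entangled input, each $\omega_y$ is $1/(2d)$ times a rank-one projector, and these projectors form the two complex conjugate bases. Run the greedy rule with $L = 2$ and $s = 1/(2d)$, taking the outcomes with $g = 0$ first and breaking ties in favour of the first bin. It puts one basis in each bin, and $D_y = P_y$ for all $y$. This is the noiseless protocol of \cite{GMW}, with net rate $\log(2d) - 1 = \log d$. No more is possible. Indeed, pure inputs suffice in $I(\mc{F})$, and for these $I(\R:\Y) \leq H(\R) \leq \log d$. So $R_{\leftarrow}(\mc{F}) = \log d$.

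The Maassen-Uffink relation \cite{MU} says that, for any state, the outcome entropies in two such bases sum to at least $\log d$. Every output of $\mc{F}$ therefore has entropy between $1 + \frac{1}{2}\log d$ and $1 + \log d$, whence $C_{\leftarrow}(\mc{F}) \leq \chi(\mc{F}) \leq \frac{1}{2}\log d$. Inputs from the first basis turn $\mc{F}$ into a classical $d$-ary erasure channel with erasure probability $\frac12$, whose capacity is $\frac{1}{2}\log d$. This completes the proof of Proposition~\ref{prop:sep}.

\section{From communication to randomness distribution}\label{sec:RfromC}

In this section we prove Theorem~\ref{thm:RfromC}. Let $r$ be an achieved communication rate. Fix an $\epsilon_0$-good protocol with $n_0$ channel uses and net rate at least $r$, and let $M$ be uniform. Denote the back messages by $G = (G_1,\ldots,G_b)$. They are free, so we may assume that $G_b = \hat{M}$. Fano's inequality then gives
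\begin{equation}\label{eq:fano}
I(M:G) - \log|\mc{A}_F| \geq n_0(r - \epsilon_0 c) - 1 .
\end{equation}

The RDP runs $\ell$ copies in parallel, with Alice drawing the messages herself. In place of $G_j^{\ell}$, Bob sends the label given by Proposition~\ref{prop:sw} for $Y = G_j$ and the classical side information $(M,G_{<j})$. Alice decodes it using her messages and earlier guesses, and continues with her guess. Should a wrong guess lead her to a forward message that makes a copy's transcript incompatible with $\mc{A}_F$, she sends any compatible one instead. Bob's output $K$ is the list of his uncompressed back messages, and Alice's output $J$ is the list of her guesses. Thus $\log|\mc{A}_K| = O(\ell)$.

Until the first wrong guess, this run is identical to one in which Alice is also given the true values and continues with those. The probability of any wrong guess is therefore at most the sum of $b$ error probabilities from Proposition~\ref{prop:sw}, which tends to zero as $\ell \to \infty$. For the same reason, $K$ can be coupled to $\ell$ independent copies of $G$ so that they differ with vanishing probability. By Fano's inequality, $H(K) \geq \ell H(G) - o(\ell)$.

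By the chain rule the labels cost at most $\ell(H(G|M) + 3b\delta) + b$ bits, and the forward messages cost at most $\ell\log|\mc{A}_F|$ bits. Using (\ref{eq:fano}), the net rate is at least
\[
r - \epsilon_0 c - \frac{1 + 3b\delta}{n_0} - o(1).
\]
This is as close to $r$ as we like if we choose $\epsilon_0$ small, then $n_0$ large, then $\delta$ small, and then $\ell$ large. For other block lengths we leave fewer than $n_0$ channel uses idle. The RDP has forward messages only if the original protocol does, so both inequalities follow.

\section{Conclusion}

We have seen that the randomness distribution capacity of a quantum-classical channel can be found without any quantum coding theorem. When each outcome joins the bin it overlaps least, all the losses from orthogonalisation are bounded by one operator $T$ of small trace. Summed over outcomes, they are at most the weight of $T$ in Alice's average state, which the law of large numbers shows to be negligible. The matching upper bound follows from the chain rule once we condition on the transcript.

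\begin{thebibliography}{99}

\bibitem{GMW} R.~Garc\'ia-Patr\'on, W.~Matthews and A.~Winter, ``Quantum enhancement of randomness distribution,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, pp.~4664--4673, 2018. Theorem numbers refer to arXiv:1610.05190.

\bibitem{DW} I.~Devetak and A.~Winter, ``Classical data compression with quantum side information,'' \emph{Phys. Rev. A}, vol.~68, 042301, 2003.

\bibitem{Winter} A.~Winter, ``Coding theorem and strong converse for quantum channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~45, pp.~2481--2485, 1999.

\bibitem{RR} J.~M. Renes and R.~Renner, ``One-shot classical data compression with quantum side information and the distillation of common randomness or secret keys,'' arXiv:1008.0452.

\bibitem{BG} S.~Beigi and A.~Gohari, ``Quantum achievability proof via collision relative entropy,'' arXiv:1312.3822.

\bibitem{Cheng} H.-C. Cheng, ``Simple and tighter derivation of achievability for classical communication over quantum channels,'' \emph{PRX Quantum}, vol.~4, 040330, 2023; arXiv:2208.02132.

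\bibitem{Wilde26} M.~M. Wilde, ``Quantum simultaneous decoding via pretty-good measurements of tilted states,'' arXiv:2610.15955.

\bibitem{Farkas} L.~Farkas, ``Reaching the Holevo capacity via von Neumann measurement, and its use,'' arXiv:0704.2513.

\bibitem{NS} M.~Nussbaum and A.~Szko{\l}a, ``An asymptotic error bound for testing multiple quantum hypotheses,'' \emph{Ann. Statist.}, vol.~39, pp.~3211--3233, 2011.

\bibitem{Li} K.~Li, ``Second-order asymptotics for quantum hypothesis testing,'' \emph{Ann. Statist.}, vol.~42, pp.~171--189, 2014.

\bibitem{SG} S.~Sahni and T.~Gonzalez, ``P-complete approximation problems,'' \emph{J. ACM}, vol.~23, pp.~555--565, 1976.

\bibitem{Maurer} U.~M. Maurer, ``Secret key agreement by public discussion from common information,'' \emph{IEEE Trans. Inf. Theory}, vol.~39, pp.~733--742, 1993.

\bibitem{BN} G.~Bowen and R.~Nagarajan, ``On feedback and the classical capacity of a noisy quantum channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, pp.~320--324, 2005.

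\bibitem{WildeBook} M.~M. Wilde, \emph{Quantum Information Theory}, 2nd ed. Cambridge University Press, 2017.

\bibitem{MU} H.~Maassen and J.~B.~M. Uffink, ``Generalized entropic uncertainty relations,'' \emph{Phys. Rev. Lett.}, vol.~60, pp.~1103--1106, 1988.

\end{thebibliography}

\end{document}
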